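\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\SocReg}{SocReg}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\qmax}{q_{\max}}
\newcommand{\CAMP}{\textnormal{\textsc{CAMP}}}
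\SetKwInput{KwInput}{Input}
\SetKwInput{KwInit}{Initialize}
\DontPrintSemicolon
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Optimal Self-Play Regret in Zero-Sum Games\\ for Every Delay Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax self-play regret of smooth convex--concave games, up to a constant factor, for every sequence of feedback delays. Let $k_t$ be the length of the longest chain of rounds ending at $t$ in which each round's feedback arrives before the next round of the chain is played. The minimax regret is $\Theta(\rho)$, where $\rho=\max_t t/k_t$. The previous bound was $O(\smax+1)$, with $\smax$ the largest number of gradients pending at once. We always have $\rho\le\smax+1$, and $\rho$ can equal $2$ while $\smax$ is linear in the horizon $T$. In particular, the expected regret stays bounded under every i.i.d.\ delay law that delivers feedback with positive probability. The upper bound holds for each player's individual regret, in any norm. It is attained by a deterministic uncoupled algorithm that does not know the delays and keeps the $O(\sqrt{T+\dtot})$ guarantee against arbitrary opponents, where $\dtot$ is the sum of the delays. The lower bound holds even for centralized randomized procedures that know the delays in advance.
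\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Two players repeatedly play a zero-sum game given by a smooth convex--concave function $f:\cX\times\cY\to\R$. In each of $T$ rounds they pick a profile $(x_t,y_t)$, and each of them learns the gradient of its own loss at that profile $d_t$ rounds later. The delays are arbitrary and are not announced. We are interested in each player's \emph{individual regret} against its best fixed action, and in the sum of the two regrets, the \emph{social regret}, which controls the duality gap of the average profile \cite{FS99}.

When feedback is immediate, two players who both use an optimistic method have regret independent of $T$ \cite{RS13,SALS15}, far below the $\sqrt T$ that an adversary can force. For a known constant delay $d$, Fujimoto, Abe and Ariu \cite{FAA25} obtained social regret quadratic in $d+1$. Zhuang, Tsuchiya and Ito \cite{ZTI26} then showed that the right dependence is linear. For arbitrary unknown delays, the best result we know of is due to Esposito, Jacobsen, Qiu, Ryabchenko and Zhang \cite{EJQRZ26}. Their algorithm, MAO-OMD, has regret $O(\smax+1)$ in self-play and $O(\sqrt{T+\dtot})$ against any opponent. Here $\smax$ is the largest number of gradients pending at once, and $\dtot=\sum_td_t$.

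The self-play rate $\smax+1$ is optimal in the sense that constant delays require it. On other sequences, $\smax$ can be very large although plenty of feedback is timely. If every second gradient is withheld until the end and the others arrive at once, the bound is linear in $T$ and guarantees no learning at all. This raises the following question.

\begin{center}
\emph{What is the best self-play regret on a given delay sequence, and can one algorithm attain it\\ on all sequences without giving up its protection against other opponents?}
\end{center}

\subsection{Our results}

The answer depends on how many times the players can react to fresh information. Define the \emph{depth} $k_t$ of round $t$ as the length of the longest chain $s_1<\dots<s_k=t$ with $s_i+d_{s_i}<s_{i+1}$ for all $i<k$. Without delays, $k_t=t$. The \emph{slowdown} of the delay sequence is
\[
\rho=\max_{t\le T}\frac{t}{k_t}.
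\]

\begin{theorem*}[informal; see Theorems~\ref{thm:self}, \ref{thm:robust} and~\ref{thm:lower}]
In smooth convex--concave games, one algorithm with no knowledge of the delays has individual regret $O(\rho)$ in self-play and $O(\sqrt{T+\dtot})$ against any opponent. On every delay sequence, every learning dynamic has social regret $\Omega(\rho)$ in some such game.
\end{theorem*}

Since $\rho\le\smax+1$, this implies the main theorem of \cite{EJQRZ26} under the same assumptions. Table~\ref{tab:compare} shows that the gain can be a factor of order $T$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Delay sequence & Bound of \cite{EJQRZ26} & This paper\\
\midrule
constant delay $d$ & $d+1$ & $d+1$\\
every second gradient withheld, the rest immediate & $T$ & $1$\\
no delay until round $T/2$, all later gradients withheld & $T$ & $1$\\
i.i.d.: immediate with probability $\pi\le1/2$, else withheld & $T$ & $1/\pi$\\
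\bottomrule
\end{tabular}
\caption{Orders of the self-play regret bounds. The last row is in expectation.}
\label{tab:compare}
\end{table}

Our algorithm, \emph{Credit-based Anchored Mirror-Prox} (\CAMP), repeats an action until one of its gradients comes back, as some asynchronous optimization methods do \cite{TR23,AGK24}. This turns the game into an undelayed one in which the $k$th action carries a weight $n_k$, revealed only after the action is chosen. In optimization these weights are irrelevant. For regret they are the whole difficulty, because $n_k$ can be of order $\rho k$. Making the $k$th profile an $O(1/k)$-equilibrium, as anchored methods do in Euclidean spaces \cite{YR21,CZ23}, only gives the bound $\sum_kn_k/k=O(\rho\log T)$, which is logarithmic even without delays.

\CAMP{} removes the logarithm by keeping a \emph{credit}: an amount of weight that the current action can absorb at a cost that telescopes. Each pair of fresh gradients earns one unit of credit, and a long wait spends credit saved earlier. The regularizer is a mixture of Bregman divergences to past points with conserved total weight, an idea we take from Banker-OMD \cite{HDH23} and MAO-OMD \cite{EJQRZ26}. To pass from social to individual regret, we show that the profiles solve regularized games with small \emph{relative} error, in the spirit of \cite{SS99}.

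Section~\ref{sec:setting} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:alg} defines the algorithm, Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app:related} discusses further sources of our techniques.

\section{Setting and notation}
\label{sec:setting}

We use the model of \cite{EJQRZ26} and write $[n]=\{1,\dots,n\}$.

\paragraph{Zero-sum games.}
The action sets $\cW_x=\cX$ and $\cW_y=\cY$ are nonempty compact convex subsets of finite-dimensional normed spaces. We write $\norm{\cdot}$ for the norms and $\norm{\cdot}_*$ for their duals. The function $f$ is differentiable, convex in $x$ and concave in $y$. Player $x$ has loss $f$ and player $y$ has loss $-f$, so their gradient maps are $g^x=\nabla_xf$ and $g^y=-\nabla_yf$. The regrets are
\[
\Reg^x_T=\max_{x\in\cX}\sum_{t=1}^T\bigl(f(x_t,y_t)-f(x,y_t)\bigr),
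\qquad
\Reg^y_T=\max_{y\in\cY}\sum_{t=1}^T\bigl(f(x_t,y)-f(x_t,y_t)\bigr),
\]
and $\SocReg_T=\Reg^x_T+\Reg^y_T$. The duality gap of the average profile is at most $\SocReg_T/T$. When we discuss a single player, we write $\cW$, $w_t$ and $g_t$ for its action set, action and gradient. By convexity, its regret is at most $\max_{u\in\cW}\sum_t\inner{g_t,w_t-u}$.

\paragraph{Delays.}
Player $p\in\{x,y\}$ receives $g^p_t=g^p(x_t,y_t)$, together with the index $t$, at the end of round $t+d_t$. The delays are common to the two players and may depend on the play. Feedback that arrives at or after the end of round $T$ is never used, so we take $d_t\le T-t$. A gradient that is lost therefore has $d_t=T-t$. The observed and pending rounds at the start of round $t$ are
\[
\cO_t=\{s:s+d_s<t\},\qquad \cP_t=[t-1]\setminus\cO_t .
\]
We set $\smax=\max_t|\cP_t|$, $\qmax=\smax+1$ and $\dtot=\sum_td_t$.

\paragraph{Depth, blocks and slowdown.}
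The depth satisfies $k_t=1+\max\{k_s:s\in\cO_t\}$, with $\max\emptyset=0$. \emph{Block $k$} is the set of rounds of depth $k$. Let $n_k$ be its size, and put
\begin{equation}\label{eq:rho}
N_k=n_1+\dots+n_k,\qquad \rho_k=\max_{j\le k}\frac{N_j}{j}.
\end{equation}
The following elementary properties are proved in Appendix~\ref{app:aux}.

\begin{fact}\label{fact:blocks}
For every delay sequence:
\begin{enumerate}[(a),itemsep=0pt]
\item The blocks are consecutive intervals. A block ends with the first round at whose end a gradient from that block arrives. Hence $\rho=\rho_{k_T}$.
\item $n_1\le\rho\le\max_kn_k\le\qmax\le\sqrt{T+2\dtot}$.
\end{enumerate}
\end{fact}

By part (a), both players can recognize the blocks online, and $n_1$ is the time until the first feedback.

\section{Main results}
\label{sec:main}

Our two assumptions are those of \cite{EJQRZ26}. The players know the constants $G$, $L$ and $M$.

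\begin{assumption}\label{ass:smooth}
For each player $p$ and all profiles, $\norm{g^p(x,y)}_*\le G$ and
\[
\norm{g^p(x,y)-g^p(x',y')}_*\le L\bigl(\norm{x-x'}+\norm{y-y'}\bigr).
\]
\end{assumption}

\begin{assumption}\label{ass:reg}
Each player has a differentiable, $1$-strongly convex function $\psi$ on $\cW$ and a point $w_0\in\cW$ with $D_\psi(u\mid w_0)\le M$ for all $u\in\cW$. Here $D_\psi(u\mid w)=\psi(u)-\psi(w)-\inner{\nabla\psi(w),u-w}$.
\end{assumption}

In particular, $\norm{u-w_0}\le\sqrt{2M}$ on $\cW$.

The core of \CAMP{} is a \emph{block learner}. It plays a single action $z_k$ throughout block $k$, starting from $z_1=w_0$. When the block ends, it takes a gradient $\hat g_k$ that has just arrived from that block, say the one with the smallest index. It then computes $z_{k+1}$ from $(n_j,\hat g_j)_{j\le k}$. We define the learner in Section~\ref{sec:alg} and prove its guarantee in Section~\ref{sec:analysis}.

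\begin{theorem}[Weighted regret of the block learner]\label{thm:master}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:reg} hold, and let $n_1,\dots,n_K$ be any positive integers. Suppose that both players run the block learner with these weights and with $\hat g^p_k=g^p(z^x_k,z^y_k)$. Then, for each player $p$ and every $u\in\cW_p$,
\[
\sum_{k=2}^Kn_k\inner{\hat g^p_k,z^p_k-u}\le\Gamma\rho_K,
\qquad\text{where }\Gamma=1920\,LB\text{ and }B=72M .
\]
\end{theorem}

To guard against other opponents we use the familiar device of monitoring the self-play guarantee and switching when it fails \cite{DDK11}. The player cannot evaluate its own regret, because some gradients are missing, so it imputes them. At the start of a round $t$ of depth $k\ge3$, for each $s\le N_{k-1}$, it sets $\tilde g_s=g_s$ if $s\in\cO_t$ and $\tilde g_s=\hat g_{k_s}$ otherwise. It then tests whether
\begin{equation}\label{eq:test}
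\max_{u\in\cW}\sum_{s=N_1+1}^{N_{k-1}}\inner{\tilde g_s,w_s-u}\le\Gamma\rho_{k-1}.
\end{equation}
If the test fails, round $t$ and all later rounds go to a fresh copy of a \emph{fallback} algorithm. We use MAO-OMD with $\gamma=2G/\sqrt M$. By \cite[Corollary~1]{EJQRZ26}, under Assumption~\ref{ass:reg} it has regret $O(G\sqrt{M(T+\dtot)})$ for all convex losses with $\norm{g_t}_*\le G$ and all unknown delays. This completes the description of \CAMP.

\paragraph{Self-play.}
When both players follow the algorithm, imputation is exact and nobody switches.

\begin{theorem}\label{thm:self}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:reg} hold. If both players run \CAMP, then for every horizon, every delay sequence and each player $p$,
\[
\Reg^p_T\le G\sqrt{2M}\,n_1+\Gamma\rho=O\bigl(G\sqrt M\,n_1+LM\rho\bigr).
\]
In particular, the individual and social regrets are $O((G\sqrt M+LM)\rho)$, and the average profile has duality gap $O((G\sqrt M+LM)\rho/T)$.
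\end{theorem}

\begin{proof}
Suppose that neither player has switched before round $t$. The profile is then constant on each completed block, so $\tilde g_s=g_s=\hat g_{k_s}$ for all rounds $s$ in these blocks. Theorem~\ref{thm:master} with $K=k_t-1$ shows that both players pass the test at round $t$. By induction they never switch. Block $1$ contributes at most $G\sqrt{2M}\,n_1$ to the linearized regret, and Theorem~\ref{thm:master} with $K=k_T$ bounds the rest. The last sentence uses $n_1\le\rho$.
\end{proof}

\paragraph{Arbitrary opponents.}
The sharper self-play bound costs nothing in the order of the worst-case bound.

\begin{theorem}\label{thm:robust}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:reg} hold. Against any opponent and any delays, a player running \CAMP{} has regret $O\bigl(G\sqrt{M(T+\dtot)}+LM\rho\bigr)$.
\end{theorem}

\begin{proof}
Let $t$ be the last round played by the block learner, and fix $u\in\cW$. Blocks $1$ and $k_t$ contain at most $2\qmax$ rounds in total, and each of these has $\inner{g_s,w_s-u}\le2G\sqrt{2M}$. The other rounds in $[t]$, if there are any, are exactly those in the test \eqref{eq:test} that was passed at round $t$. At most $\smax$ of them were imputed, and each imputation changes the sum by at most $4G\sqrt{2M}$. Therefore
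\[
\sum_{s=1}^t\inner{g_s,w_s-u}\le\Gamma\rho+8G\sqrt{2M}\,\qmax .
\]
The rounds after $t$ form a delayed problem with at most $T$ rounds and total delay at most $\dtot$. Add the fallback's regret on them, and use $\qmax\le\sqrt{T+2\dtot}$.
\end{proof}

By Fact~\ref{fact:blocks}(b), this is $O(\sqrt{T+\dtot})$ for fixed $G$, $L$ and $M$, which is the optimal worst-case rate \cite{QK15}. It is the bound of \cite[Theorem~3]{EJQRZ26} with $LM\rho$ in place of $LM\qmax$.

\paragraph{Optimality on every delay sequence.}
A \emph{centralized procedure} knows $T$ and all the delays. It chooses $(x_t,y_t)$ as a measurable function of a random seed and of $(g^x_s,g^y_s)_{s\in\cO_t}$. Every pair of learning algorithms is such a procedure.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix any horizon, any delay sequence, and $G,L,M>0$ with $G\ge L\sqrt M$. Let $\cX=\cY$ be the centered Euclidean ball of radius $\sqrt{2M}$ in a sufficiently large dimension. For every centralized procedure there is a convex--concave $f$ satisfying Assumption~\ref{ass:smooth} such that
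\[
\E[\SocReg_T]\ge c\bigl(G\sqrt M\,n_1+LM\rho\bigr).
\]
\end{theorem}

These balls satisfy Assumption~\ref{ass:reg} with $\psi=\frac12\norm{\cdot}_2^2$ and $w_0=0$. So for $G\ge L\sqrt M$ and every delay sequence, the minimax social regret over the class defined by the two assumptions is $\Theta(G\sqrt M\,n_1+LM\rho)$. The same holds for the larger of the two individual regrets.

\paragraph{Quantile and random delays.}
The slowdown is easy to bound in common delay models. The proof is in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:models}
Let $\Delta\ge0$ be an integer and let $\pi\in(0,1]$.
\begin{enumerate}[(a),itemsep=0pt]
\item If for every $t$ at least $\pi t$ of the delays $d_1,\dots,d_t$ are at most $\Delta$, then $\rho\le(\Delta+1)/\pi$.
\item Suppose that, before truncation at the horizon, the delays are i.i.d.\ copies of $d\in\{0,1,\dots,\infty\}$ with $\Pr(d\le\Delta)\ge\pi$. Then for every $T$,
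\[
\E[\rho]\le3\nu,\qquad\text{where}\quad \nu=\sum_{j\ge0}\prod_{i=0}^{j-1}\Pr(d>i)\le\Delta+\frac1\pi .
\]
\end{enumerate}
\end{proposition}

Thus \CAMP{} has bounded expected self-play regret under every i.i.d.\ law with $\Pr(d<\infty)>0$. No moment or tail condition is needed.

\section{Credit-based anchored mirror-prox}
\label{sec:alg}

We describe the block learner from one player's point of view. It uses a differentiable, $1$-strongly convex regularizer $\phi$ whose divergence $D=D_\phi$ satisfies
\begin{equation}\label{eq:diam}
D(u\mid w)\le B\qquad\text{for all }u,w\in\cW .
\end{equation}
This is not an extra assumption: Lemma~\ref{lem:reg} constructs such a $\phi$ from Assumption~\ref{ass:reg}, with $B=72M$. In the standard cases there are explicit choices, and the analysis holds with their value of $B$. For the Euclidean norm, $\phi=\frac12\norm{\cdot}_2^2$ gives $B=4M$. For the simplex in $\R^n$ with the $\ell_1$ norm, $\phi(w)=2\sum_i(w_i+\frac1n)\log(w_i+\frac1n)$ gives $B=4\log(2n)$.

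An \emph{anchor mixture} is a convex combination $\Psi$ of functions $D(\cdot\mid w)$ with $w\in\cW$. It is convex, takes values in $[0,B]$, and differs from $\phi$ by an affine function. If $v$ minimizes $\inner{g,\cdot}+\Psi$ over $\cW$, first-order optimality gives the three-point inequality
\begin{equation}\label{eq:three}
\inner{g,v-u}\le\Psi(u)-\Psi(v)-D(u\mid v)\qquad\text{for all }u\in\cW .
\end{equation}

To motivate the update, suppose that an action $z$ with gradient $g$ satisfies $a\inner{g,z-u}\le\Psi(u)$ for all $u$. We read $a$ as credit: $z$ can be played with total weight $a$ at cost $\Psi(u)$. Let $v$ minimize $a\inner{g,\cdot}+\Psi$. Adding the hypothesis at $v$ to \eqref{eq:three} improves the bound to $\Psi(u)-D(u\mid v)$. Spending a fraction $\theta$ of the credit therefore costs
\[
\theta a\inner{g,z-u}\le\Psi(u)-\Psi^+(u),\qquad\text{where }\Psi^+=(1-\theta)\Psi+\theta D(\cdot\mid v).
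\]
These costs telescope, and the remaining credit $(1-\theta)a$ is valid for $\Psi^+$. So spending needs no new feedback, however large $\theta$ is. Feedback is used to earn credit, through an extragradient step \cite{Kor76,Nem04} that moves $z$ a fraction of about $2/a$ of the way toward $v$.

\subsection{Credit schedule and update}

The learner does not know $\rho$, so it measures elapsed time in units of the slowdown seen so far. With $\rho_k$ as in \eqref{eq:rho}, set $\tau_0=0$ and
\begin{equation}\label{eq:schedule}
\begin{gathered}
\tau_k=\frac{N_k}{4\rho_k},\qquad m_k=\tau_k-\tau_{k-1},\qquad I_k=\Bigl\lceil\frac k2\Bigr\rceil+4,\\
a_k=I_k-\tau_{k-1},\qquad b_k=I_k-\tau_k,\qquad \theta_k=\frac{m_k}{a_k}.
\end{gathered}
\end{equation}
Here $I_k$ is the credit earned so far and $m_k$ is the amount charged to block $k$. The balance is $a_k$ before the charge and $b_k=(1-\theta_k)a_k$ after it. For odd $k$ we have $(a_{k+1},I_{k+1})=(b_k,I_k)$, and for even $k$ we have $(a_{k+1},I_{k+1})=(b_k+1,I_k+1)$. All these numbers depend only on the block lengths, so the two players agree on them.

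\begin{algorithm}[ht]
\caption{The block learner of \CAMP}
\label{alg:block}
\KwInput{$w_0\in\cW$, a regularizer $\phi$ satisfying \eqref{eq:diam}, and $\eta=1/(16L)$.}
\KwInit{$z_1=w_0$ and $\Psi_1=D(\cdot\mid w_0)$.}
\For{$k=1,2,\dots$}{
Play $z_k$ until a gradient $\hat g_k$ from this block arrives; let $n_k$ be the number of rounds played.\;
Compute $a_k$, $b_k$ and $\theta_k$ from \eqref{eq:schedule}.\;
$v_k=\argmin_{u\in\cW}\bigl\{\eta a_k\inner{\hat g_k,u}+\Psi_k(u)\bigr\}$.\;
$\Psi_{k+1}=(1-\theta_k)\Psi_k+\theta_kD(\cdot\mid v_k)$.\;
If $k=1$, set $z_2=v_1$.\;
If $k$ is even, set $\alpha_k=2/(b_k+1)$ and $z_{k+1}=(1-\alpha_k)z_k+\alpha_kv_k$.\;
If $k\ge3$ is odd, set $z_{k+1}=(1-\alpha_{k-1})z_{k-1}+\alpha_{k-1}v_k$.\;
}
\end{algorithm}

Algorithm~\ref{alg:block} takes one mirror step per block, and it can store $\Psi_k$ as the single vector $\nabla(\Psi_k-\phi)$. The next lemma shows that the credit never runs low. In particular, $\theta_k,\alpha_k\in[0,1/2]$, so all actions are feasible and every $\Psi_k$ is an anchor mixture.

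\begin{lemma}\label{lem:schedule}
For all positive integers $n_1,n_2,\dots$ and every $k\ge1$:
\begin{enumerate}[(a),itemsep=0pt]
\item $\tau_{k-1}\le\tau_k\le k/4$;
\item $I_k\ge a_k\ge b_k\ge I_k/2+2\ge(k+16)/4$;
\item $n_k=4\rho_km_k+4(\rho_k-\rho_{k-1})\tau_{k-1}$ if $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound $\tau_k\le k/4$ follows from $\rho_k\ge N_k/k$. If $k=1$ or $\rho_k>\rho_{k-1}$, then $\tau_k=k/4\ge\tau_{k-1}$. Otherwise $\rho_k=\rho_{k-1}$, and $\tau_k\ge\tau_{k-1}$ because $N_k$ increases. This proves (a). Part (b) follows from $0\le\tau_{k-1}\le\tau_k\le k/4\le(I_k-4)/2$. For (c), expand $n_k=4\rho_k\tau_k-4\rho_{k-1}\tau_{k-1}$.
\end{proof}

\section{Regret analysis of the block learner}
\label{sec:analysis}

We prove Theorem~\ref{thm:master} in three steps. Section~\ref{sec:safe} shows how credit is spent and earned. Section~\ref{sec:relative} deduces an inequality for every profile after the first. Section~\ref{sec:master} turns that inequality into individual regret bounds.

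We now work on $\cX\times\cY$ with the norm $(\norm{x}^2+\norm{y}^2)^{1/2}$. Points without a superscript are pairs, such as $z_k=(z^x_k,z^y_k)$. Likewise $D=D^x+D^y$ and $\Psi_k=\Psi_k^x+\Psi_k^y$. Then $D(u\mid v)\ge\frac12\norm{u-v}^2$, anchor mixtures take values in $[0,2B]$, and \eqref{eq:three} still holds. Define
\[
F(z)=\bigl(F^x(z),F^y(z)\bigr)=\eta\bigl(g^x(z),g^y(z)\bigr).
\]
Since $f$ is convex--concave, $F$ is monotone: $\inner{F(z)-F(z'),z-z'}\ge0$. By Assumption~\ref{ass:smooth}, it is Lipschitz with constant $2L\eta=1/8$. The two players' minimizations separate, so $v_k$ minimizes $a_k\inner{F(z_k),\cdot}+\Psi_k$ over $\cX\times\cY$.

\subsection{Spending and earning credit}
\label{sec:safe}

\begin{definition}
Let $a,I>0$ and let $\Psi$ be an anchor mixture. A profile $z$ is \emph{$(a,\Psi,I)$-safe} if
\[
a\inner{F(z),z-u}\le\Psi(u)-\frac{a}{2I}\Psi(z)\qquad\text{for all }u\in\cX\times\cY .
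\]
\end{definition}

The negative term is what will give individual regret bounds. Suppose that $z$ is $(a,\Psi,I)$-safe and that $v$ minimizes $a\inner{F(z),\cdot}+\Psi$. Adding the definition at $v$ to \eqref{eq:three} gives
\begin{equation}\label{eq:sharp}
a\inner{F(z),z-u}\le\Psi(u)-\frac a{2I}\Psi(z)-D(u\mid v)\qquad\text{for all }u .
\end{equation}
The choice $u=z$ shows that
\begin{equation}\label{eq:close}
D(z\mid v)\le\Psi(z).
\end{equation}

\begin{lemma}[Spending]\label{lem:spend}
Let $z$ be $(a,\Psi,I)$-safe, let $\theta\in[0,1)$, and let $v$ be any profile with $D(z\mid v)\le\Psi(z)$. Put $\Psi^+=(1-\theta)\Psi+\theta D(\cdot\mid v)$. Then $z$ is $((1-\theta)a,\Psi^+,I)$-safe.
\end{lemma}

\begin{proof}
Multiply the definition by $1-\theta$, and use $(1-\theta)\Psi(u)\le\Psi^+(u)$ and $\Psi^+(z)\le\Psi(z)$.
\end{proof}

The next lemma shows that two gradients earn one unit of credit. It also controls the intermediate point of the extragradient step, because that point may be played for a long time too.

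\begin{lemma}[Earning]\label{lem:earn}
Let $z$ be $(b,\Psi,I)$-safe, where $b\ge4$ and $I/2\le b\le I$. Put $a=b+1$ and $\alpha=2/a$, and define
\begin{align*}
v&=\argmin_u\{b\inner{F(z),u}+\Psi(u)\},& z'&=(1-\alpha)z+\alpha v,\\
v'&=\argmin_u\{a\inner{F(z'),u}+\Psi(u)\},& z''&=(1-\alpha)z+\alpha v'.
\end{align*}
Then:
\begin{enumerate}[(i),itemsep=0pt]
\item $z''$ is $(a,\Psi,I+1)$-safe;
\item $D(z''\mid v')\le\Psi(z'')$;
\item $a\inner{F(z'),z'-u}\le\Psi(u)-\frac1{10}\Psi(z')+2B/b$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write
\[
r=\norm{v-v'},\qquad \kappa=\frac b{2I},\qquad \kappa'=\frac a{2(I+1)},\qquad \lambda=\frac{(1-\alpha)a}b=1-\frac1b .
\]
Then $\kappa,\kappa'\in[1/4,1/2]$ and $\lambda\ge3/4$. Since $a\alpha=2$ and $F$ is $\frac18$-Lipschitz,
\begin{equation}\label{eq:lip}
a\norm{F(z'')-F(z')}_*\le\frac r4,\qquad a\norm{F(z')-F(z)}_*\le\frac{\norm{z-v}}4 .
\end{equation}
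Apply \eqref{eq:sharp} with credit $b$ at $u=v'$, and multiply by $\lambda$:
\begin{equation}\label{eq:old}
(1-\alpha)a\inner{F(z),z-v'}\le\lambda\Psi(v')-\lambda\kappa\Psi(z)-\tfrac38r^2 .
\end{equation}
Because $z''-z=\alpha(v'-z)$, monotonicity gives $\inner{F(z''),z-v'}\le\inner{F(z),z-v'}$. Also $z''-v'=(1-\alpha)(z-v')$. Hence \eqref{eq:old} implies
\begin{align}
a\inner{F(z''),z''-v'}-\Psi(v')
&\le-\lambda\kappa\Psi(z)-\tfrac1b\Psi(v')-\tfrac38r^2\notag\\
&\le-\kappa'\Psi(z'')-\tfrac38r^2 .\label{eq:key}
\end{align}
The second step uses $\lambda\kappa=(1-\alpha)a/(2I)\ge(1-\alpha)\kappa'$ and $1/b\ge1/a\ge\alpha\kappa'$, together with the convexity and nonnegativity of $\Psi$.

\emph{Proof of (i).} By \eqref{eq:three} for $v'$ and by \eqref{eq:lip}, every $u$ satisfies
\[
a\inner{F(z''),v'-u}\le\Psi(u)-\Psi(v')-\tfrac12\norm{u-v'}^2+\tfrac r4\norm{u-v'}
\le\Psi(u)-\Psi(v')+\tfrac1{32}r^2 .
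\]
Adding \eqref{eq:key} gives $a\inner{F(z''),z''-u}\le\Psi(u)-\kappa'\Psi(z'')$.

\emph{Proof of (ii).} We use the scalar inequality
\begin{equation}\label{eq:young}
-\tfrac38r^2+\tfrac14rs\le\tfrac1{24}s^2 .
\end{equation}
Apply \eqref{eq:three} for $v'$ at $u=z''$, and then \eqref{eq:lip}, \eqref{eq:key} and \eqref{eq:young}:
\begin{align*}
D(z''\mid v')&\le a\inner{F(z'),z''-v'}+\Psi(z'')-\Psi(v')\\
&\le(1-\kappa')\Psi(z'')-\tfrac38r^2+\tfrac r4\norm{z''-v'}\\
&\le\tfrac34\Psi(z'')+\tfrac1{12}D(z''\mid v').
\end{align*}
So $D(z''\mid v')\le\frac9{11}\Psi(z'')$.

\emph{Proof of (iii).} Decompose
\[
a\inner{F(z'),z'-v'}=(1-\alpha)a\inner{F(z),z-v'}+2\inner{F(z),v-v'}+a\inner{F(z')-F(z),z'-v'} .
\]
The first term is bounded by \eqref{eq:old}. The second is at most $\frac2b(\Psi(v')-\Psi(v))$, by the optimality of $v$. For the third, $z'-v$ is a negative multiple of $z'-z$, so $\inner{F(z')-F(z),z'-v}\le0$ by monotonicity. The third term is therefore at most $a\inner{F(z')-F(z),v-v'}\le\frac r4\norm{z-v}$. Summing the three bounds and using \eqref{eq:young},
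\[
a\inner{F(z'),z'-v'}-\Psi(v')\le\tfrac1b\Psi(v')-\lambda\kappa\Psi(z)-\tfrac2b\Psi(v)+\tfrac1{24}\norm{z-v}^2 .
\]
By \eqref{eq:close}, $\norm{z-v}^2\le2\Psi(z)$. Moreover, $\lambda\kappa-\frac1{12}\ge\frac3{16}-\frac1{12}\ge\frac1{10}$ and $2/b\ge\alpha$. By convexity of $\Psi$, the right-hand side is thus at most
\[
\frac{2B}b-\frac1{10}\Psi(z)-\alpha\Psi(v)\le\frac{2B}b-\frac1{10}\Psi(z').
\]
Finally, add $a\inner{F(z'),v'-u}\le\Psi(u)-\Psi(v')$.
\end{proof}

\subsection{A relative-error bound for the played profiles}
\label{sec:relative}

\begin{proposition}\label{prop:relative}
In the setting of Theorem~\ref{thm:master}, let $\varepsilon_k=8B/(k+15)$. For $2\le k\le K$ and all $u\in\cX\times\cY$,
\begin{equation}\label{eq:relative}
a_k\inner{F(z_k),z_k-u}\le\Psi_k(u)-\tfrac1{10}\Psi_k(z_k)+\varepsilon_k .
\end{equation}
\end{proposition}

\begin{proof}
We show by induction that $z_k$ is $(a_k,\Psi_k,I_k)$-safe for every even $k\le K$. This implies \eqref{eq:relative} for even $k$, because $a_k/(2I_k)\ge1/4$. The odd indices are handled in the induction step.

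For the base case, $a_1=I_1=5$, $z_2=v_1$ and $\Psi_1=D(\cdot\mid z_1)$. By \eqref{eq:three} and Lipschitz continuity,
\begin{align*}
5\inner{F(z_2),z_2-u}
&\le\Psi_1(u)-\Psi_1(z_2)-\tfrac12\norm{u-z_2}^2+\tfrac58\norm{z_2-z_1}\norm{u-z_2}\\
&\le\Psi_1(u)-\Psi_1(z_2)+\tfrac{25}{128}\norm{z_2-z_1}^2
\le\Psi_1(u)-\tfrac12\Psi_1(z_2).
\end{align*}
So $z_2$ is $(a_1,\Psi_1,I_1)$-safe. Since $D(z_2\mid v_1)=0$ and $(b_1,I_1)=(a_2,I_2)$, Lemma~\ref{lem:spend} shows that it is $(a_2,\Psi_2,I_2)$-safe.

Now let $k<K$ be even and let $z_k$ be $(a_k,\Psi_k,I_k)$-safe. By \eqref{eq:close} and Lemma~\ref{lem:spend}, $z_k$ is $(b_k,\Psi_{k+1},I_k)$-safe. Spending does not move the minimizer, because
\[
b_k\inner{F(z_k),\cdot}+\Psi_{k+1}=(1-\theta_k)\bigl(a_k\inner{F(z_k),\cdot}+\Psi_k\bigr)+\theta_kD(\cdot\mid v_k)
\]
and $v_k$ minimizes both terms on the right. By Lemma~\ref{lem:schedule}(b), Lemma~\ref{lem:earn} applies with $(z,b,\Psi,I)=(z_k,b_k,\Psi_{k+1},I_k)$. Its quantities are
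\[
(a,v,z',v',z'')=(a_{k+1},v_k,z_{k+1},v_{k+1},z_{k+2}).
\]
Part (iii) gives \eqref{eq:relative} for $k+1$, as $2B/b_k\le\varepsilon_{k+1}$. Parts (i) and (ii), followed by Lemma~\ref{lem:spend}, show that $z_{k+2}$ is $(b_{k+1},\Psi_{k+2},I_{k+1})$-safe. Since $(b_{k+1},I_{k+1})=(a_{k+2},I_{k+2})$, the induction is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}
\label{sec:master}

Write $\ell^p_k(u)=\inner{F^p(z_k),z^p_k-u}$ for $u\in\cW_p$. We need one bound for each of the two parts of $n_k$ in Lemma~\ref{lem:schedule}(c).

\begin{lemma}\label{lem:individual}
For each player $p$, every $u\in\cW_p$ and every $j\in\{2,\dots,K\}$,
\[
\ell^p_j(u)\le\frac{12B}j
\qquad\text{and}\qquad
\sum_{k=j}^Km_k\ell^p_k(u)\le27B .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:relative} at the profile obtained from $z_j$ by replacing $z^p_j$ with $u$. This gives $a_j\ell^p_j(u)\le2B+\varepsilon_j\le3B$. The first claim follows from $a_j\ge j/4$.

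For the second claim, define for $k\ge2$
\[
E^p_k=\max_{u\in\cW_p}\bigl\{a_k\ell^p_k(u)-\Psi^p_k(u)\bigr\},\qquad S_k=\varepsilon_k-E^x_k-E^y_k .
\]
Proposition~\ref{prop:relative} says that $S_k\ge\frac1{10}\Psi_k(z_k)\ge0$. Taking $u=z^y_k$ in the maximum gives $E^y_k\ge-\Psi^y_k(z^y_k)\ge-10S_k$. Hence $E^x_k=\varepsilon_k-S_k-E^y_k\le\varepsilon_k+10S_k$. By symmetry,
\begin{equation}\label{eq:E}
E^p_k\le\varepsilon_k+10S_k\qquad\text{for both players.}
\end{equation}
The maximum defining $E^p_k$ is attained at $v^p_k$. So \eqref{eq:three} gives $a_k\ell^p_k(u)\le E^p_k+\Psi^p_k(u)-D^p(u\mid v^p_k)$. Multiplying by $\theta_k=m_k/a_k$,
\begin{equation}\label{eq:tele}
m_k\ell^p_k(u)\le\theta_kE^p_k+\Psi^p_k(u)-\Psi^p_{k+1}(u).
\end{equation}

It remains to bound $\sum_k\theta_k\varepsilon_k$ and $\sum_k\theta_kS_k$. The partial sums of $(m_k)$ are $\tau_k\le k/4$. Summation by parts therefore gives $\sum_km_kc_k\le\frac14\sum_kc_k$ for every nonincreasing nonnegative sequence $(c_k)$. With Lemma~\ref{lem:schedule}(b),
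\[
\sum_{k=2}^K\theta_k\varepsilon_k\le\sum_{k=1}^K\frac{32B\,m_k}{(k+15)(k+16)}\le\sum_{k\ge1}\frac{8B}{(k+15)(k+16)}=\frac B2 .
\]
Let $z^*$ be a saddle point of $f$, which exists by the minimax theorem. Monotonicity gives $\inner{F(z_k),z_k-z^*}\ge\inner{F(z^*),z_k-z^*}\ge0$. Sum \eqref{eq:tele} at the components of $z^*$, over both players and over $2\le k\le K$:
\[
0\le\sum_{k=2}^K\theta_k(\varepsilon_k-S_k)+2B,
\qquad\text{so}\qquad
\sum_{k=2}^K\theta_kS_k\le\frac{5B}2 .
\]
Finally, sum \eqref{eq:tele} for player $p$ over $j\le k\le K$ and use \eqref{eq:E}. Since $\varepsilon_k$ and $S_k$ are nonnegative, the result is at most $B/2+25B+B\le27B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Fix $p$ and $u$, and write $\ell_k=\ell^p_k(u)$. We may assume $K\ge2$. The sequence $(\rho_k)$ is nondecreasing, so the second bound of Lemma~\ref{lem:individual} gives
\[
\sum_{k=2}^K\rho_km_k\ell_k=\rho_2\sum_{k=2}^Km_k\ell_k+\sum_{j=3}^K(\rho_j-\rho_{j-1})\sum_{k=j}^Km_k\ell_k\le27B\rho_K .
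\]
The first bound of that lemma and $0\le4\tau_{k-1}\le k$ give
\[
\sum_{k=2}^K4(\rho_k-\rho_{k-1})\tau_{k-1}\ell_k\le12B\sum_{k=2}^K(\rho_k-\rho_{k-1})\le12B\rho_K .
\]
By Lemma~\ref{lem:schedule}(c), $\sum_{k=2}^Kn_k\ell_k\le(4\cdot27+12)B\rho_K=120B\rho_K$. Divide by $\eta=1/(16L)$.
\end{proof}

\section{A lower bound for every delay sequence}
\label{sec:lower}

We hide a bilinear chain, of the kind used in \cite{OX21}, in a random orthonormal frame. We flatten it near zero so that each level of depth uncovers at most one link. This is the method of \cite{WS16,WWSMS18}, which \cite{CS26} applies to monotone operators under a constant delay. Two more properties are needed here. The flattened function must remain convex--concave. Also, the regret incurred early must not be recoverable later, because the maximum defining $\rho$ can be attained long before round $T$. The next lemma provides the first property, and identity \eqref{eq:gap} provides the second.

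\begin{lemma}\label{lem:gate}
There is an absolute constant $C_0$ such that for every $\delta\in(0,1]$ there is a $C^2$ function $\omega:\R^2\to\R$ with the following properties. It is convex in its first argument and concave in its second. Its Hessian has operator norm at most $C_0$. It vanishes on $[-3\delta,3\delta]^2$, and $|\omega(r,s)-rs|\le C_0\delta$ on $[-2,2]^2$.
\end{lemma}

\begin{proof}
Fix a smooth, compactly supported $\beta$ with $\beta(r)=r$ on $[-3,3]$. Define $h$ by $h(0)=h'(0)=0$ and $h''=\norm{\beta}_\infty|\beta''|$. Then $h$ vanishes on $[-3,3]$, and $h'$ and $h''$ are bounded. Put
\[
\omega_1(r,s)=rs-\beta(r)\beta(s)+h(r)-h(s).
\]
We have $\partial_r^2\omega_1=h''(r)-\beta''(r)\beta(s)\ge0$, and similarly $\partial_s^2\omega_1\le0$. The Hessian of $\omega_1$ is bounded, $\omega_1$ vanishes on $[-3,3]^2$, and $|\omega_1(r,s)-rs|=O(1+|r|+|s|)$. Take $\omega(r,s)=\delta^2\omega_1(r/\delta,s/\delta)$.
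\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each of the two terms we give a random game that forces it in expectation. The theorem follows by choosing the larger term and fixing a realization of the game. Let $H$ be the dimension and $R=\sqrt{2M}$.

\emph{The first term.} Let $f(x,y)=G\inner{e,x}$, where $e$ is a fixed unit vector multiplied by a uniformly random sign. The social regret is $\sum_tG(\inner{e,x_t}+R)$, and every summand is nonnegative. The first $n_1$ actions are independent of the sign, so $\E[\SocReg_T]\ge GRn_1$.

\emph{The game for the second term.} We work on unit balls and rescale at the end. Choose $k$ with $\rho=N_k/k$, and let $J=4k$. Draw two independent, uniformly random orthonormal frames $(e_j)_{j\le J}$ and $(e'_j)_{j\le J}$ in $\R^H$. Write $\xi_j=\inner{e_j,x}$ and $\zeta_j=\inner{e'_j,y}$. Take $\omega$ from Lemma~\ref{lem:gate} with
\[
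\delta=\min\Bigl\{\frac1{4\sqrt J},\frac1{128C_0JT}\Bigr\},
\]
and define, for $1\le i\le J-1$,
\[
f_i(x,y)=\frac{\zeta_1}{\sqrt J}+\sum_{j=1}^i\omega(\xi_j,\zeta_{j+1}-\zeta_j),\qquad f=f_{J-1}.
\]
The function $f$ is convex--concave. The linear map $(x,y)\mapsto(\xi_j,\zeta_{j+1}-\zeta_j)_{j<J}$ has norm at most $2$, so the Hessian of $f$ has norm at most $4C_0$. Also $\norm{\nabla f(0,0)}_2\le1$. Hence, on the unit balls, $\nabla f$ is bounded by $C_1$ and is $C_1$-Lipschitz, for an absolute constant $C_1$.

Let $\bar f$ be obtained from $f$ by replacing $\omega(r,s)$ with $rs$. Then $|f-\bar f|\le C_0J\delta$ on the unit balls. Consider the feasible comparators
\[
x^*=\frac1{\sqrt J}\sum_{j=1}^{J}\Bigl(1-\frac jJ\Bigr)e_j,\qquad y^*=\frac1{\sqrt J}\sum_{j=1}^Je'_j .
\]
We have $\bar f(x,y^*)=1/J$, and summation by parts gives $\bar f(x^*,y)=J^{-3/2}\sum_j\zeta_j=\inner{y^*,y}/J$. So every feasible profile satisfies
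\begin{equation}\label{eq:gap}
\bar f(x,y^*)-\bar f(x^*,y)=\frac{1-\inner{y^*,y}}J\ge0 .
\end{equation}
We may therefore drop the rounds after $N_k$:
\begin{equation}\label{eq:socreg-lower}
\SocReg_T\ge\sum_{t=1}^T\bigl(f(x_t,y^*)-f(x^*,y_t)\bigr)\ge\sum_{t=1}^{N_k}\frac{1-\inner{y^*,y_t}}J-\frac1{64}.
\end{equation}

\emph{One link per level of depth.} Consider a surrogate run of the first $N_k$ rounds, with the same seed, in which a round of depth $i$ is answered with the gradients of $f_i$. A round of depth $i$ sees feedback only from rounds of smaller depth. Its surrogate profile is thus a function of the seed, of $e_1,\dots,e_{i-1}$, and of $e'_1,\dots,e'_i$. Given these, each $e_j$ and each $e'_j$ with $j>i$ is uniform on the unit sphere of a subspace of dimension at least $H-J$. At that profile, $\E[\xi_j^2]$ and $\E[\zeta_j^2]$ are therefore at most $1/(H-J)$.

Let $\cE$ be the event that, for every $t\le N_k$, the surrogate profile of round $t$ has $|\xi_j|,|\zeta_j|\le\delta$ for all $j>k_t$. Markov's inequality and a union bound give
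\[
\Pr(\cE)\ge1-\frac{2JT}{\delta^2(H-J)}\ge\frac12\qquad\text{if }H\ge J+\frac{4JT}{\delta^2}.
\]
On $\cE$, every summand of $f$ with index $j>k_t$ vanishes in a neighborhood of the surrogate profile of round $t$. Hence $\nabla f=\nabla f_{k_t}$ there. By induction on $t$, the true and surrogate runs coincide through round $N_k$. On $\cE$, the Cauchy--Schwarz inequality then gives, for $t\le N_k$,
\[
\inner{y^*,y_t}\le\sqrt{k/J}+\delta\sqrt J\le\tfrac34 .
\]
Off $\cE$, the summands in the last sum of \eqref{eq:socreg-lower} are still nonnegative. Since $\rho\ge1$,
\[
\E[\SocReg_T]\ge\frac12\cdot\frac{N_k}{4J}-\frac1{64}=\frac\rho{32}-\frac1{64}\ge\frac\rho{64}.
\]

\emph{Rescaling.} On balls of radius $R$, use $\frac{LM}{C_1}f(x/R,y/R)$. Its gradient is $\frac L2$-Lipschitz and has norm at most $L\sqrt{M/2}\le G$, so Assumption~\ref{ass:smooth} holds. The expected social regret is at least $LM\rho/(64C_1)$.
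\end{proof}

\section{Discussion}
\label{sec:discussion}

In self-play, the cost of delay is set by how fast the depth of the feedback grows. Gradients that arrive late or never are harmless as long as others keep the depth growing. A long outage is also harmless if enough depth was accumulated before it. One algorithm achieves this on every delay sequence, and knowing the delays in advance would gain only a constant factor.

The results have some limits. The lower bound uses high-dimensional Euclidean balls and $G\ge L\sqrt M$, so smaller regret may be possible on particular domains. Against arbitrary opponents we keep the known worst-case rate, through a permanent switch, and we do not claim optimality on each sequence. We have not optimized the constants. Finally, our analysis uses monotonicity and common delays. It does not address the extensions in \cite{EJQRZ26} to multiplayer games with nonnegative social regret or to player-dependent delays.

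\appendix

\section{Additional related work}
\label{app:related}

\paragraph{Online learning with delays.}
The classical reductions of \cite{WO02,JGS13} split the rounds into $\qmax$ undelayed subsequences and run one learner on each. They are applied to games in \cite{ZTI26,EJQRZ26}. Order the rounds by $s\prec t$ when $s+d_s<t$. Then $\qmax$ is the width of this partial order, whereas $\rho$ is determined by the heights of its prefixes. Against an adversary, the bound $\sqrt{T+\dtot}$ can be sharpened on unbalanced sequences by skipping rounds \cite{RAR26}. The proof of Theorem~\ref{thm:robust} allows any fallback, including such a method, at an additive cost of $O(G\sqrt M\qmax+LM\rho)$.

\paragraph{Asynchronous optimization.}
The depth of a dependency graph is a standard complexity parameter in parallel optimization \cite{WWSMS18}. Rates that depend on delay quantiles, as in Proposition~\ref{prop:models}(a), are proved for stochastic minimization in \cite{AGK24}. Censor and Shehu \cite{CS26} determine the minimax accuracy for monotone variational inequalities under a constant delay, using a depth recursion in their lower bound. These works evaluate one output point and do not charge for the points that are queried.

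\paragraph{Averaging and anchoring.}
Our actions move slowly toward regularized best responses. Gap functions are classical Lyapunov functions for continuous-time dynamics of best-response type in monotone games \cite{HS09}. Querying running averages appears in \cite{Cut19} for convex minimization and in \cite{CLWZ25} for games with linear utilities. Anchored methods reach gap $O(1/k)$ at the $k$th iterate in Euclidean spaces \cite{YR21,CZ23}, which yields logarithmic regret in undelayed self-play. Our anchor update is a Bregman analogue of the relaxed proximal point step \cite{EB92}, with the relaxation parameter set by the length of the block.

\section{Auxiliary results}
\label{app:aux}

\begin{proof}[Proof of Fact~\ref{fact:blocks}]
(a) The inclusions $\cO_t\subseteq\cO_{t+1}\subseteq[t]$ give $k_t\le k_{t+1}\le k_t+1$. The depth increases exactly when $\cO_{t+1}$ contains a round of depth $k_t$, and $\cO_t$ contains no such round. The last block ends at round $T$, when all its gradients arrive. Within block $k$, the ratio $t/k_t$ is largest at $t=N_k$.

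(b) The first two inequalities hold because $N_k/k$ is the average of $n_1,\dots,n_k$. If $t$ is the last round of a block, the other rounds of that block lie in $\cP_t$, so $n_k\le\qmax$. The last inequality is \cite[Fact~1(e)]{EJQRZ26}. To check it, take $t$ with $|\cP_t|=\smax$. The $j$th latest round of $\cP_t$ has delay at least $j$, so $2\dtot\ge\smax\qmax$. Adding $T\ge\qmax$ gives $T+2\dtot\ge\qmax^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
(a) A block that contains a round $s$ with $d_s\le\Delta$ ends by round $s+\Delta$. Each block therefore contains at most $\Delta+1$ such rounds, and $\pi t\le(\Delta+1)k_t$.

(b) Consider the blocks of the infinite, untruncated sequence. Truncation does not change $\cO_t$ for $t\le T$, so $\rho\le\sup_kN_k/k$. Each $N_k$ is a stopping time of the i.i.d.\ sequence, and the next block depends only on later delays. Hence the block lengths are i.i.d. A block is longer than $j$ exactly when, for each $i\in[j]$, the $i$th round from its start has delay greater than $j-i$. Thus
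\[
P_j:=\Pr(n_1>j)=\prod_{i=0}^{j-1}\Pr(d>i),\qquad \E[n_1]=\sum_{j\ge0}P_j=\nu .
\]
For $j\ge\Delta$ we have $P_j\le(1-\pi)^{j-\Delta}$, so $\nu\le\Delta+1/\pi$. The factors in the product are nonincreasing, so $P_{i+j}\le P_iP_j$. Consequently,
\[
\E[n_1^2]=\sum_{j\ge0}(2j+1)P_j\le2\sum_{i,j\ge0}P_{i+j}\le2\nu^2 .
\]
The averages $N_k/k$ form a reverse martingale. Doob's $L^2$ inequality gives $\E[\sup_k(N_k/k)^2]\le4\E[n_1^2]\le8\nu^2$, and so $\E[\rho]\le3\nu$.
\end{proof}

\begin{lemma}[From Bregman radius to Bregman diameter]\label{lem:reg}
Under Assumption~\ref{ass:reg}, there is a differentiable function $\phi$ that is $1$-strongly convex on $\cW$ and satisfies $D_\phi(u\mid w)\le72M$ for all $u,w\in\cW$.
\end{lemma}

\begin{proof}
We may assume that $\cW$ has more than one point. Let $\cC=\cW-\cW$ and let $V$ be its linear span. Then $\cC$ is a symmetric convex body in $V$. For $e\in\cC$ define
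\[
\chi(e)=\min\bigl\{D_\psi(u\mid w_0)+D_\psi(u'\mid w_0):u,u'\in\cW,\ u-u'=e\bigr\}\in[0,2M].
\]
If $(u_1,u_1')$ and $(u_2,u_2')$ are minimizers for $e_1$ and $e_2$, then
\[
\norm{u_1-u_2}^2+\norm{u_1'-u_2'}^2\ge\tfrac12\norm{e_1-e_2}^2 .
\]
Taking convex combinations of the two pairs shows that $\chi$ is $\frac12$-strongly convex on $\cC$.

Extend $\chi$ by zero to $V$. Let $Z$ be a random vector in $V$ with a smooth density supported in $\cC$, and put
\[
\phi(w)=18\,\E\Bigl[\chi\Bigl(\frac{w-w_0+Z}3\Bigr)\Bigr]\qquad\text{for }w\in w_0+V .
\]
As a convolution, $\phi$ is smooth. It extends to the ambient space by composition with an affine projection onto $w_0+V$. For $w\in w_0+2\cC$, the argument of $\chi$ stays in $\cC$. On this set, which contains $\cW$, the function $\phi$ therefore takes values in $[0,36M]$ and is strongly convex with modulus $18\cdot\frac12\cdot\frac19=1$.

Let $u,w\in\cW$. Then $2w-u\in w_0+2\cC$, so convexity gives $\inner{\nabla\phi(w),w-u}\le\phi(2w-u)-\phi(w)$. Hence
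\[
D_\phi(u\mid w)\le\phi(u)+\phi(2w-u)-2\phi(w)\le72M .\qedhere
\]
\end{proof}

\end{document}
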